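\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}

\title{Strong subadditivity for the log-determinant\\ as a product of Heisenberg relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of the Adesso--Simon inequality $\det V_{AB}\det V_{BC}\geq\det V_A\det V_C$. It holds for the covariance matrix of any tripartite state, Gaussian or not, of finitely many bosonic modes with finite second moments. We show that the inequality is a telescoping product of ordinary Heisenberg relations, one for each quadrature of $B$. The proof uses no purification, symplectic normal form or concavity, and its only estimate is the discriminant test for a quadratic polynomial. The same Heisenberg relation also yields the known strengthening of the inequality for Schur complements.
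\end{abstract}

\section{Introduction}

Much of quantum information theory rests on the strong subadditivity (SSA) of the von Neumann entropy $\mathcal H$ \cite{LiebRuskai}. One of its forms, also called weak monotonicity, reads
\begin{equation}\label{vN}
\mathcal H_{AB}+\mathcal H_{BC}\geq \mathcal H_A+\mathcal H_C\,.
\end{equation}
Entanglement can make the entropy of $B$ conditioned on $A$ negative, but the entropy of $B$ conditioned on $C$ must then compensate.

For continuous variable systems, Adesso and Simon \cite{AS} showed that Eq.~(\ref{vN}) remains true when the entropy is replaced by the log-determinant of the covariance matrix. Their theorem followed related work on the R\'enyi-2 entropy of Gaussian states \cite{AGS,GW}, and it limits the sharing of Einstein--Podolsky--Rosen (EPR) steering \cite{AS,Xiang}. Lami, Hirche, Adesso and Winter \cite{LHAW} then simplified the proof and obtained a matrix version. The proofs in \cite{AS,LHAW}, which are the simplest known to us, all reduce the problem to pure Gaussian states, by concavity or by purification. They therefore depend on the symplectic structure theory of covariance matrices.

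In this Letter we prove the theorem in full generality without any such reduction. We estimate the quadratures of $B$ one after another with the help of $A$, and their conjugates \emph{in the opposite order} with the help of $C$. The estimation errors then form canonically conjugate pairs, and the product of their Heisenberg relations is exactly the desired inequality. The closest precedent is Reid's proof of steering monogamy for one steered mode \cite{Reid}, which multiplies two uncertainty relations for inferred variances.

\section{Covariance matrices and their log-determinants}

Consider $n$ modes with quadratures $(R_1,\ldots,R_{2n})=(q_1,p_1,\ldots,q_n,p_n)$, so that
\[
[R_j,R_k]=i\Omega_{jk}\,,\qquad
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}^{\oplus n}.
\]
We write $\bar\jmath$ for the index of the other quadrature in the same mode as $j$. Thus, for $x,y\in\mathbb R^{2n}$,
\begin{equation}\label{pairing}
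x^T\Omega y=\sum_{j=1}^{2n}(-1)^{j+1}\,x_j\,y_{\bar\jmath}\,.
\end{equation}

A \emph{covariance matrix} (CM) is a real symmetric positive definite $2n\times2n$ matrix $V$ with
\begin{equation}\label{bona}
V+i\Omega\geq0\,.
\end{equation}
These are precisely the matrices $V_{jk}=\langle R_jR_k+R_kR_j\rangle$ of states with finite second moments, displaced to have zero mean \cite{SMD}. The number $x^TVx$ is twice the variance of $\sum_jx_jR_j$.

For a set $\alpha$ of indices, $V_\alpha$ denotes the corresponding principal submatrix, which is again positive definite. We put
\[
\M_\alpha=\log\det V_\alpha\,,\qquad \det V_\emptyset=1\,.
\]
A group of modes is identified with the set of its indices, which is closed under $j\mapsto\bar\jmath$, and $AB$ stands for $A\cup B$. A vector is \emph{supported on} $\alpha$ if its entries outside $\alpha$ vanish.

\section{Strong subadditivity from the uncertainty relation}

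Let the modes be divided into three groups $A,B,C$ of arbitrary sizes $n_A,n_B,n_C$. Our aim is the following statement, which is Theorem~1 of \cite{AS}.

\begin{thm}[SSA for the log-determinant]\label{main}
Every CM $V=V_{ABC}$ satisfies
\begin{equation}\label{SSA}
\M_{AB}+\M_{BC}-\M_A-\M_C\geq0\,.
\end{equation}
\end{thm}

We need two textbook facts, and include their proofs. The first is the Heisenberg--Robertson relation \cite{Robertson}.

\begin{lemma}\label{heis}
For every CM $V$ and all $x,y\in\mathbb R^{2n}$, one has $(x^TVx)(y^TVy)\geq(x^T\Omega y)^2$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{bona}), for every real $t$,
\[
0\leq(x+ity)^\dagger(V+i\Omega)(x+ity)=x^TVx-2t\,x^T\Omega y+t^2\,y^TVy\,.
\]
Hence the discriminant of this polynomial in $t$ is at most zero.
\end{proof}

The second is one step of Gram--Schmidt orthogonalisation. The vector it provides describes the error of the best linear estimate of $R_j$ from the quadratures in $\alpha$.

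\begin{lemma}\label{gram}
Let $V$ be a CM and $j\notin\alpha$. There is a real vector $x$ supported on $\alpha\cup\{j\}$ with
\[
x_j=1\,,\qquad x^TVx=\frac{\det V_{\alpha\cup\{j\}}}{\det V_\alpha}\,.
\]
\end{lemma}

\begin{proof}
Write $V_{\alpha\cup\{j\}}=\left(\begin{smallmatrix}V_\alpha&c\\c^T&d\end{smallmatrix}\right)$ and take $x=(-V_\alpha^{-1}c,\,1)$, padded with zeros. Then $x^TVx=d-c^TV_\alpha^{-1}c$. Clearing $c$ by column operations gives $\det V_{\alpha\cup\{j\}}=(d-c^TV_\alpha^{-1}c)\det V_\alpha$. For empty $\alpha$ the terms containing $c$ are absent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Number the modes so that $B=\{1,\ldots,m\}$, where $m=2n_B$. For $0\leq k\leq m$ put
\[
\alpha_k=A\cup\{1,\ldots,k\}\,,\qquad
\gamma_k=C\cup\{\overline{k+1},\ldots,\overline m\}\,.
\]
As $k$ increases, $\alpha_k$ grows from $A$ to $AB$, while $\gamma_k$ shrinks from $BC$ to $C$.

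Fix $k\geq1$. Lemma~\ref{gram} gives $x$ supported on $\alpha_k$ and $y$ supported on $\gamma_{k-1}$ with
\[
x_k=y_{\bar k}=1\,,\qquad
x^TVx=\frac{\det V_{\alpha_k}}{\det V_{\alpha_{k-1}}}\,,\qquad
y^TVy=\frac{\det V_{\gamma_{k-1}}}{\det V_{\gamma_k}}\,.
\]
A term $x_jy_{\bar\jmath}$ of Eq.~(\ref{pairing}) vanishes unless $j$ lies in both $A\cup\{1,\ldots,k\}$ and $C\cup\{k,\ldots,m\}$, that is, unless $j=k$. So $x^T\Omega y=\pm1$, and Lemma~\ref{heis} gives
\begin{equation}\label{step}
\frac{\det V_{\alpha_k}}{\det V_{\alpha_{k-1}}}\cdot
\frac{\det V_{\gamma_{k-1}}}{\det V_{\gamma_k}}\geq1\,.
\end{equation}
The product over $k=1,\ldots,m$ telescopes to
\[
\frac{\det V_{AB}}{\det V_A}\cdot\frac{\det V_{BC}}{\det V_C}\geq1\,,
\]
and taking logarithms gives Eq.~(\ref{SSA}).
\end{proof}

Three remarks follow from the proof. First, it has a direct physical reading. Let $\Delta(r|\cdots)$ denote twice the variance of the error in the best linear estimate of $r$ from the listed quadratures. If $B$ is a single mode $(q,p)$, the two steps are
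\[
\Delta(q|A)\,\Delta(p|C,q)\geq1\,,\qquad
\Delta(p|A,q)\,\Delta(q|C)\geq1\,.
\]
In each pair, subtracting the estimates leaves the commutator of $q$ and $p$ unchanged.

Second, the left-hand side of Eq.~(\ref{SSA}) is \emph{equal} to the sum of the logarithms of the $2n_B$ uncertainty products in Eq.~(\ref{step}). SSA is therefore saturated if and only if all these Heisenberg relations are saturated.

Third, the argument does not require the subsystems to consist of whole modes. For any index set $\alpha$, let $\alpha'=\{j:\bar\jmath\notin\alpha\}$ label the quadratures that commute with all those in $\alpha$. If $k\notin\alpha$ and $\beta=\alpha\cup\{k\}$, then $\alpha'=\beta'\cup\{\bar k\}$, and $j=k$ is the only index with $j\in\beta$ and $\bar\jmath\in\alpha'$. The derivation of Eq.~(\ref{step}) thus applies, and iterating it gives
\[
\M_\alpha-\M_{\alpha'}\leq\M_\beta-\M_{\beta'}\qquad\text{whenever }\alpha\subseteq\beta\,.
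\]
Theorem~\ref{main} is the case $\alpha=A$, $\beta=AB$.

\section{Comparison with earlier proofs}

The proof in \cite{AS} uses the concavity of $\M_{AB}-\M_A$ in $V$, a reduction to the extreme points of the set of CMs, and the fact that these describe pure Gaussian states. It concludes from the equality of the determinants of complementary parts of such a state. In \cite{LHAW} the concavity is derived from the variational characterisation of the Schur complement, and the passage to pure states is kept.

The other known route \cite{AS,LHAW} extends $V_{ABC}$ to a pure Gaussian CM $V_{ABCD}$. In its scalar form it reads
\[
\M_{AB}+\M_{BC}-\M_A-\M_C=\M_{AB}+\M_{AD}-\M_A-\M_{ABD}\geq0\,.
\]
This line rests on three results:
\begin{enumerate}
\item[(i)] the existence of a Gaussian purification, usually obtained from Williamson's normal form \cite{Williamson};
\item[(ii)] the equality of complementary determinants for pure Gaussian states;
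\item[(iii)] the Hadamard--Fischer inequality for positive definite matrices, which is the balanced form of SSA studied in \cite{AGS,GW,LHAW2}.
\end{enumerate}
Our proof uses none of the three. A standard proof of (iii) alone already writes determinant ratios as products of conditional variances and compares them factor by factor; see \cite{CT} for this method. We borrow that bookkeeping, but compare the factors by the Heisenberg relation. The whole quantum theorem then takes about as much work as its classical ingredient (iii), and no auxiliary system is needed.

The idea of pairing an estimate made from $A$ with an estimate of the conjugate quadrature made from $C$ comes from Reid \cite{Reid}. With linear estimates, her relations read $\Delta(q|A)\Delta(p|C)\geq1$ and $\Delta(p|A)\Delta(q|C)\geq1$. Multiplying them over the modes of $B$ bounds from below the product of the diagonal entries of two conditional covariance matrices. That product is in general larger than the product of their determinants, so this does not give Theorem~\ref{main}.

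The step added here is to let each estimate also use the quadratures of $B$ already treated. This turns the products into determinants, and running through $B$ in opposite orders keeps the commutators canonical. A similar reversal is familiar in lattice reduction, where a basis and its dual, orthogonalised in opposite orders, have reciprocal lengths \cite{LLS}.

\section{Application to Schur complements and EPR steering}

Lemma~\ref{heis} also gives the matrix strengthening of Theorem~\ref{main}, obtained in \cite[Theorem~3]{LHAW} by reduction to pure states. Let $K$ and $L$ be the blocks of $V$ with columns in $B$ and with rows in $A$ and $C$, respectively. The Schur complements of $V_A$ in $V_{AB}$ and of $V_C$ in $V_{BC}$ are
\[
P=V_B-K^TV_A^{-1}K\,,\qquad Q=V_B-L^TV_C^{-1}L\,.
\]

\begin{prop}[Matrix form of SSA \cite{LHAW}]\label{matrixform}
For every CM $V_{ABC}$, the matrices $P$ and $Q$ are positive definite and $P\geq\Omega_BQ^{-1}\Omega_B^T$.
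\end{prop}

\begin{proof}
For $u,v\in\mathbb R^{2n_B}$ take, in the block order $A,B,C$,
\[
x=(-V_A^{-1}Ku,\;u,\;0)\,,\qquad y=(0,\;v,\;-V_C^{-1}Lv)\,.
\]
Then $x^TVx=u^TPu$ and $y^TVy=v^TQv$, so $P,Q>0$. Since $\Omega$ is block diagonal, $x^T\Omega y=u^T\Omega_Bv$. Lemma~\ref{heis} now reads
\[
(u^TPu)(v^TQv)\geq(u^T\Omega_Bv)^2\,.
\]
For $u\neq0$ choose $v=Q^{-1}\Omega_B^Tu$. Both $v^TQv$ and $u^T\Omega_Bv$ then equal $u^T\Omega_BQ^{-1}\Omega_B^Tu>0$, and dividing by this number proves the claim.
\end{proof}

Since $\det P=\det V_{AB}/\det V_A$ and $\det Q=\det V_{BC}/\det V_C$, taking determinants in Proposition~\ref{matrixform} recovers Theorem~\ref{main} in the form $\det P\det Q\geq1$.

The second-moment criterion for steering of $B$ by $A$ is $P+i\Omega_B\not\geq0$ \cite{WJD}. If $B$ is a single mode, this $2\times2$ matrix has positive trace and determinant $\det P-1$, so the criterion is $\det P<1$. For $C$ it is likewise $\det Q<1$. Hence $A$ and $C$ cannot both meet the criterion for the same single mode, whatever their own sizes. This is the monogamy result of \cite{JKN,AS}. The restriction $n_B=1$ is needed here \cite{AS}; for recent results on larger steered systems, see \cite{Chakrabarty}.

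\section{Conclusions}

Strong subadditivity for the log-determinant of a quantum covariance matrix is a product of $2n_B$ Heisenberg relations. The quantum condition (\ref{bona}) enters once, through the uncertainty relation for two observables, and every other step is an identity. The theorem and its matrix form can thus be proved directly from the definition of a covariance matrix, before any theory of Gaussian states is developed.

\end{document}
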